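\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title[A short proof of quantitative local large deviations]
{A short proof of quantitative local large deviations for regularly varying integer-valued summands}
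\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 60F10; Secondary: 60G50}

\begin{abstract}
Consider $n$ i.i.d.\ integer-valued random variables whose mass function varies regularly at $+\infty$ with index $-(1+\alpha)$, and whose left tail is at most of the order of the right tail. Let $x$ grow faster than the central limit scale, multiplied by $\sqrt{\log n}$ if $\alpha\ge2$. The centred sum then equals $x$ with probability close to $n\P(X_1=x)$, and Vogel gave bounds on the relative error. We give a short proof of his bounds for $\alpha\le2$. For $\alpha>2$ his bound is false as stated. The same argument proves it with the additional terms $n/x^2$ and $1/x$, and we show that in general neither can be omitted. The proof consists of an exact formula, one exponential Markov inequality and H\"older's inequality.
\end{abstract}

\maketitle

\section{Introduction and setting}

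Let $S_n=X_1+\dots+X_n$ be a sum of i.i.d.\ integer-valued random variables and let $\Sh_n$ be its centred version. If the summands have exponential moments, all of them contribute to a large deviation, and exponential tilting leads to sharp asymptotics \cite{BR}. If their mass function decays like a power, one summand is responsible for the whole deviation, and
\begin{equation}\label{eq:bigjump}
\P(\Sh_n=x)\sim n\P(X_1=x)
\end{equation}
provided $x$ grows fast enough with $n$. Versions of \eqref{eq:bigjump} are due to Doney \cite{D97,D01}, to Denisov, Dieker and Shneer \cite{DDS}, to Berger \cite[Theorem 2.4]{B}, and to Berger, Birkner and Yuan \cite{BBY}. Vogel \cite[Theorem 2.1]{V} gave a rate of convergence, and his theorem is the subject of this paper.

The difficulty in \eqref{eq:bigjump} is to exclude, at the precision of a single lattice point, the configurations without a large summand. The proof in \cite{V} builds on \cite{B}. It distinguishes five ranges for the maximum and cuts one of them into dyadic pieces. It also imports two large deviation results: a big-jump bound for the tails of the sum, and a local Fuk--Nagaev inequality which takes five forms, depending on the tail index. In \cite{B}, the latter is derived with the help of Gnedenko's local limit theorem. Related local upper bounds were proved by Caravenna and Doney \cite{CD} and, by Fourier analysis, by Melbourne and Terhesiu \cite{MT}.

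Our proof uses none of these results and does not divide the range of the maximum. Conditioning on all summands but the largest gives
\begin{equation}\label{eq:introZ}
\frac{\P(\Sh_n=x)}{n\P(X_1=x)}=\E[Z]
\end{equation}
for an explicit random variable $Z$, which is close to $1$ outside an event of small probability. We show that \emph{every moment of $Z$ stays bounded}. H\"older's inequality then removes the exceptional event. Both the moment bound and the probability of that event come from one exponential Markov inequality, which is the same for all tail indices.

Several ingredients are borrowed. Formula \eqref{eq:introZ} is a lattice version of the simulation estimator of Asmussen and Kroese \cite{AK}, whose form for densities appears in \cite[Section 3.2]{LSB}. The relative error of the tail estimator as $x\to\infty$ was studied in \cite{AK,HK,AKo}. The exponential inequality is the classical truncation computation behind the Fuk--Nagaev inequalities \cite{N}. The mass function of the largest summand is also exploited in \cite{B,V}, and we take the width of the window around $x$ from \cite{V}. Our contribution is the moment bound, uniform as $n$ and $x$ grow together, and the observation that it replaces all the local estimates.

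The argument also shows that the third part of \cite[Theorem 2.1]{V}, on tail indices $\alpha>2$, needs a correction. Section~\ref{sec:results} states the assumptions and the corrected theorem. Section~\ref{sec:app} gives a counterexample to the uncorrected statement, and Section~\ref{sec:proofs} contains the proofs.

Limits are taken as $n\to\infty$ unless stated otherwise. We write $f_n=\omega(g_n)$ if $g_n/f_n\to0$, and $f_n\sim g_n$ if $f_n/g_n\to1$.

\section{Results}\label{sec:results}

Let $X,X_1,X_2,\dots$ be i.i.d.\ with values in $\Z$. Assume that for some $\alpha>0$, $p>0$ and some slowly varying function $L$,
\begin{align}
\P(X=k)&=p\alpha L(k)k^{-(1+\alpha)} &&\text{for }k=1,2,\dots,\label{eq:right}\\
\P(X<-t)&=\Ocal\big(L(t)t^{-\alpha}\big) &&\text{as }t\to\infty.\label{eq:left}
\end{align}
Condition \eqref{eq:left} covers all the left-tail exponents $\tilde\alpha\ge\alpha$ allowed in \cite{V}.

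For $\alpha>1$ put $\mu=\E[X]$ and $\sigma^2(t)=\E[(X-\mu)^2;|X-\mu|\le t]$. The scale $a_n\to\infty$ and the centring $b_n$ are specified by
\begin{equation}\label{eq:scales}
\frac1n\sim\begin{cases}L(a_n)a_n^{-\alpha}&\text{if }\alpha<2,\\ \sigma^2(a_n)a_n^{-2}&\text{if }\alpha\ge2,\end{cases}
\qquad
b_n=\begin{cases}0&\text{if }\alpha<1,\\ n\E[X;|X|\le a_n]&\text{if }\alpha=1,\\ n\mu&\text{if }\alpha>1.\end{cases}
\end{equation}
For $\alpha>2$ the variance $\sigma^2$ of $X$ is finite and $a_n\sim\sigma\sqrt n$. We set $\Sh_n=S_n-\floor{b_n}$ and consider positive integers $x=x_n$ with
\begin{equation}\label{eq:range}
x=\omega(a_n)\quad\text{if }\alpha<2,\qquad\quad x=\omega\big(a_n\sqrt{\log n}\big)\quad\text{if }\alpha\ge2.
\end{equation}
The relative error in \eqref{eq:bigjump} and the oscillation of $L$ near $x$ are denoted by
\[
A(x,n)=\left|\frac{\P(\Sh_n=x)}{n\P(X=x)}-1\right|,\qquad
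\err[x,w]=\max_{k\in\Z,\ |k|\le w}\left|\frac{L(x+k)}{L(x)}-1\right|.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:right}--\eqref{eq:range}. Put $\alpha_1=\alpha/(\alpha+1)$ and $w=x(a_n/x)^{\alpha_1}$, and let $\e\in(0,\alpha_1)$.
\begin{enumerate}
\item For every $\alpha>0$,
\begin{equation}\label{eq:main1}
A(x,n)=\Ocal\left(\Big(\frac{a_n}{x}\Big)^{\alpha_1-\e}+\err[x,w]\right).
\end{equation}
\item For $\alpha>2$,
\begin{equation}\label{eq:main2}
A(x,n)=\Ocal\left(n^{1-\alpha/2}\Big(\frac{\sqrt n}{x}\Big)^{\alpha_1-\e}+\frac n{x^2}+\frac1x+\err[x,w]\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
In the statement of \cite[Theorem 2.1]{V} the last term is written $\err[x,(a_n/x)^{\alpha_1}]$. We read the second argument there as the width of the window relative to $x$, and the error as a bound over the whole window. This is how the term is used in the proof, see \cite[(4.11) and (4.37)]{V}. An absolute displacement smaller than $1$ would say nothing about the values of $L$ at the other integers.
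\end{remark}

For $\alpha<2$, the bound \eqref{eq:main1} is the first part of \cite[Theorem 2.1]{V}. For $\alpha=2$ it implies the second part, which has $a_n\sqrt{\log n}/x$ in place of $a_n/x$ in the first term.

For the third part, let $\alpha>2$ and $v=\sqrt{n\log n}/x$. Call $\beta$ \emph{admissible} if
\[
0\le\beta\le\beta_*:=\frac{(\alpha-2)(\alpha+1)}{2(2\alpha+1)}\qquad\text{and}\qquad n^\beta v^{1-\alpha_1}\to0.
\]
The assertion in \cite{V} is that for admissible $\beta$,
\begin{equation}\label{eq:printed}
A(x,n)=\Ocal\big(n^{1-\alpha/2+\beta\alpha_1}v^{\alpha_1-\e}+\err[x,w]\big).
\end{equation}
This is false in general, by Example~\ref{ex:sym} below. The following corrected forms hold.

\begin{corollary}\label{cor:beta}
In the setting of Theorem~\ref{thm:main}, let $\alpha>2$ and let $\beta$ be admissible. Then \eqref{eq:printed} holds with $n/x^2+1/x$ added to the error. Moreover,
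\begin{equation}\label{eq:beta}
A(x,n)=\Ocal\big(n^{-\beta}v^{\alpha_1-\e}+\err[x,w]\big).
\end{equation}
If $\beta=\beta_*$, then \eqref{eq:printed} holds unchanged.
\end{corollary}

\begin{proof}
The first claim follows from \eqref{eq:main2}, as $\beta\ge0$ and $\sqrt n/x\le v$ for $n\ge3$. For the second, use in addition that $\beta\le\alpha/2-1$ and that $n/x^2+1/x=\Ocal(v)=o(n^{-\beta}v^{\alpha_1})$. The third follows from \eqref{eq:beta}, because $1-\alpha/2+\beta_*\alpha_1=-\beta_*$.
\end{proof}

\begin{remark}
If the assumptions on the two tails are exchanged, the same bounds hold for $x\to-\infty$, with $|x|$ on the right-hand sides. Indeed, the proof can be applied to $(-X_i)_i$, and it is unaffected if $b_n$ is rounded up rather than down.
\end{remark}

\section{An application}\label{sec:app}

For a pure power law the method identifies the error. Related expansions for a fixed number of summands can be found in \cite{BM}.

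\begin{proposition}\label{prop:second}
Assume \eqref{eq:right}--\eqref{eq:range} with $\alpha>2$ and $L$ constant. Then
\[
\frac{\P(\Sh_n=x)}{n\P(X=x)}
=1+(1+\alpha)\frac{(n-1)\mu-\floor{n\mu}}{x}
+\left(\frac{(1+\alpha)(2+\alpha)}2+o(1)\right)\frac{\sigma^2n}{x^2}.
\]
\end{proposition}

The proof is in Section~\ref{sec:second}. In both examples below $L$ is constant, so that $\err$ vanishes identically.

\begin{example}\label{ex:sym}
Let $\alpha>2$ and $\P(X=k)=|k|^{-(1+\alpha)}/(2\zeta(1+\alpha))$ for $k\ne0$. Take $x=\lceil\sqrt n\log n\rceil$. Since $\mu=0$, Proposition~\ref{prop:second} shows that $A(x,n)$ is of exact order $n/x^2\sim(\log n)^{-2}$. The only admissible parameter is $\beta=0$, for which \eqref{eq:printed} would give $A(x,n)=\Ocal(n^{1-\alpha/2})$. Hence \eqref{eq:printed} fails for every $\alpha>2$, and the term $n/x^2$ in \eqref{eq:main2} is needed. The discrepancy can be seen in \cite[(4.40)]{V}, where the term $n^{-\beta}v^{\alpha_1}$ is absorbed into a term that is of smaller order when $\beta<\beta_*$.
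\end{example}

\begin{example}
Let $\alpha>5$ and $\P(X=k)=k^{-(1+\alpha)}/\zeta(1+\alpha)$ for $k\ge1$. Take $x=\lceil n^{3/2}\rceil$. Now $-\mu\le(n-1)\mu-\floor{n\mu}\le1-\mu<0$, so $A(x,n)$ is of exact order $1/x$. All the other terms in \eqref{eq:main2} are $o(1/x)$. Hence the term $1/x$ cannot be omitted in general either.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Technical preliminaries}

We abbreviate
\begin{gather*}
f(k)=\P(X=k),\qquad G(t)=\P(X>t),\qquad a=a_n,\qquad u=a/x,\\
T=S_{n-1}-\floor{b_n},\qquad M=\max\{1,X_1,\dots,X_{n-1}\}.
\end{gather*}
Thus $u\to0$ and $\Sh_n=T+X_n$. Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change from line to line. They depend only on the data in \eqref{eq:right}--\eqref{eq:scales} and on fixed exponents such as $\delta$ and $K$.

We use two textbook facts on a slowly varying function $\ell$.
\begin{itemize}
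\item \emph{Potter's bound} \cite[Theorem 1.5.6]{BGT}. For $\delta>0$ and large $s,t$, we have $\ell(s)/\ell(t)\le C\max\{s/t,t/s\}^\delta$. This extends to all $s,t\ge1$ if $\ell$ and $1/\ell$ are locally bounded on $[1,\infty)$.
\item \emph{Karamata's theorem} \cite[Propositions 1.5.8 and 1.5.10]{BGT}. As $t\to\infty$, the integral of $s^{r-1}\ell(s)$ over $[t_0,t]$ if $r>0$, and over $[t,\infty)$ if $r<0$, is asymptotic to $t^r\ell(t)/|r|$. Here $t_0$ is large and fixed. The same holds for sums.
\end{itemize}
In particular $G(t)\sim pL(t)t^{-\alpha}$, so that $\P(|X|>t)\le CG(t)$ for all $t\ge0$. Potter's bound gives
\begin{align}
G(t)&\le CG(s)\,(s/t)^{\alpha-\delta}&&\text{for }1\le s\le t,\label{eq:potG}\\
f(k)&\le Cf(x)\Big(1+\frac{x}{\max\{k,1\}}\Big)^{\alpha+2}&&\text{for }k\in\Z.\label{eq:potf}
\end{align}
For $k$ below a fixed constant, including all negative $k$, the bound \eqref{eq:potf} holds simply because $f(k)\le1\le Cf(x)x^{\alpha+2}$.

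Put $Y=X\1\{|X|\le a\}$. The choice of scales in \eqref{eq:scales} ensures that
\begin{equation}\label{eq:norm}
n\P(|X|>a)\le C,\qquad n\E[Y^2]\le Ca^2,\qquad \big|(n-1)\E[Y]-\floor{b_n}\big|\le Ca.
\end{equation}
Indeed, for $\alpha<2$ we have $nG(a)\to p$ and $\E[Y^2]\le C\int_0^a tG(t)\,\mathrm dt\le Ca^2G(a)$. For $\alpha\ge2$, the first two bounds follow from
\begin{gather*}
\sigma^2(a)\ge ca^2\big(G(a/4)-G(a/2)\big)\ge ca^2G(a),\\
\E[Y^2]\le2\mu^2+2\sigma^2(a)+a^2\P(|X|>a/2)\le C\sigma^2(a).
\end{gather*}
For the third bound, note that $|\E[Y]|\le a$ and that $|n\E[Y]-b_n|$ vanishes for $\alpha=1$. This difference is at most $n\E[|X|;|X|\le a]$ for $\alpha<1$ and at most $n\E[|X|;|X|>a]$ for $\alpha>1$. In both cases Karamata's theorem bounds it by $CnaG(a)\le Ca$.

\begin{lemma}\label{lem:exp}
For all $s>0$ and $y\ge1$,
\begin{align}
\P(T>s,\ M\le y)&\le C\exp\Big(-c\min\Big\{\frac sy,\frac{s^2}{a^2}\Big\}-(n-1)G(y)\Big),\label{eq:exp1}\\
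\P\Big(|T|>s,\ \max_{i<n}|X_i|\le y\Big)&\le C\exp\Big(-c\min\Big\{\frac sy,\frac{s^2}{a^2}\Big\}\Big).\label{eq:exp2}
\end{align}
\end{lemma}

\begin{proof}
For $h\ge y$ we have
\[
\ex^{X/h}\1\{X\le y\}\le1+\frac Yh+\frac{Y^2}{h^2}+2\cdot\1\{|X|>a\}-\1\{X>y\}.
\]
If $X\le y$, this holds because $\ex^z\le\min\{1+z+z^2,3\}$ for $z\le1$. If $X>y$, the right-hand side is non-negative. Take expectations and use $1+z\le\ex^z$. Markov's inequality, independence and \eqref{eq:norm}, together with $a/h\le1+a^2/h^2$, then give
\[
\P(T>s,\ M\le y)\le\exp\Big(-\frac sh+C_0\Big(1+\frac{a^2}{h^2}\Big)-(n-1)G(y)\Big)
\]
for some constant $C_0>0$. Choose $h=\max\{y,2C_0a^2/s\}$. Then $C_0a^2/h^2\le s/(2h)$, and \eqref{eq:exp1} follows.

We used only \eqref{eq:norm}, which is unchanged when $X$ and $\floor{b_n}$ are replaced by their negatives. Adding the bounds for the two signs gives \eqref{eq:exp2}.
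\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\mbox{}

\medskip
\noindent\textbf{1. The exact formula.}
Let $N$ be the number of indices at which $\max_{i\le n}X_i$ is attained. The $n$ variables $\1\{X_j=\max_{i\le n}X_i\}/N$ sum to one. Hence, by exchangeability,
\[
\P(\Sh_n=x)=n\,\E\Big[\frac1N;\ X_n=\max_{i\le n}X_i,\ X_n=x-T\Big].
\]
Conditioning on $X_1,\dots,X_{n-1}$, we obtain
\begin{equation}\label{eq:Z}
\frac{\P(\Sh_n=x)}{nf(x)}=\E[Z],\qquad
Z=\frac{f(x-T)}{f(x)}\cdot\frac{\1\{x-T\ge\max_{i<n}X_i\}}{1+\#\{i<n: X_i=x-T\}}.
\end{equation}

\medskip
\noindent\textbf{2. The moments of $Z$ are bounded.}
If $T\le x/2$, then $Z\le C$ by \eqref{eq:potf}. If $Z\neq0$, then $\max\{x-T,1\}\ge M$. So \eqref{eq:potf} gives in all cases
\[
Z\le C(1+V)^{\alpha+2},\qquad\text{where}\quad V=\frac xM\,\1\{T>x/2\}\le x.
\]
It is therefore enough to show, for every fixed $K$, that $\P(V\ge t)\le Ct^{-K}$ for $1\le t\le x$. By \eqref{eq:exp1} with $s=x/2$ and $y=x/t$,
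\[
\P(V\ge t)\le C\exp\big(-c\min\{t,u^{-2}\}-(n-1)G(x/t)\big).
\]
For $t\le u^{-2}$ this is at most $C\ex^{-ct}$. Suppose that $t>u^{-2}$.
\begin{itemize}
\item Let $\alpha<2$. We have $1\le x/t\le a/\sqrt t$ and $nG(a)\to p$. Thus \eqref{eq:potG} with $\delta=\alpha/2$ gives $(n-1)G(x/t)\ge ct^{\alpha/4}$, which suffices.
\item Let $\alpha\ge2$. Since $\sigma^2(a)\le a\E|X-\mu|$, we have $a\le Cn$. Thus $\log x\le\log(Cn)+\log(1/u)=o(u^{-2})$ by \eqref{eq:range}, and $\exp(-cu^{-2})\le x^{-K}\le t^{-K}$.
\end{itemize}
We conclude that
\begin{equation}\label{eq:moments}
\E[Z^r]=\Ocal(1)\qquad\text{for every fixed }r>0.
\end{equation}

\medskip
\noindent\textbf{3. Restriction to a typical event.}
Fix $\gamma,\delta>0$ with $\gamma+\delta<1$. Put $w=xu^\gamma$ and $y=wu^\delta$, and define
\[
\Gcal=\Big\{|T|\le w,\ \max_{i<n}|X_i|\le y\Big\},\qquad \rho=\P(\Gcal^c).
\]
Note that $a/y=u^{1-\gamma-\delta}\le1$ and $w^2/a^2\ge w/y=u^{-\delta}$. A union bound and \eqref{eq:exp2}, followed by \eqref{eq:potG} and $nG(a)\le C$, give
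\begin{equation}\label{eq:rho}
\rho\le CnG(y)+C\exp(-cu^{-\delta})\le Cu^{(1-\gamma-\delta)(\alpha-\delta)}.
\end{equation}
By H\"older's inequality and \eqref{eq:moments},
\[
\E[Z;\Gcal^c]\le\E[Z^{1/\delta}]^{\delta}\rho^{1-\delta}\le C\rho^{1-\delta}.
\]
Since $y\le w=o(x)$, on $\Gcal$ we have $x-T>y\ge\max_{i<n}X_i$. On this event, therefore,
\[
Z=\frac{f(x-T)}{f(x)}=\frac{L(x-T)}{L(x)}\Big(1-\frac Tx\Big)^{-(1+\alpha)}.
\]
Altogether,
\begin{equation}\label{eq:key}
\frac{\P(\Sh_n=x)}{nf(x)}=\E\Big[\Big(1-\frac Tx\Big)^{-(1+\alpha)};\Gcal\Big]+\Ocal\big(\err[x,w]+\rho^{1-\delta}\big).
\end{equation}

\medskip
\noindent\textbf{4. The two error bounds.}
Take $\gamma=\alpha_1$, so that $w$ is as in the theorem and $(1-\gamma)\alpha=\alpha_1$. The expectation in \eqref{eq:key} equals $1+\Ocal(u^{\alpha_1}+\rho)$. For small $\delta$, the bound \eqref{eq:rho} gives $\rho\le\rho^{1-\delta}\le Cu^{\alpha_1-\e}$. This proves \eqref{eq:main1}.

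Now let $\alpha>2$, so that $u^2\sim\sigma^2n/x^2$. We have $\E[T]=(n-1)\mu-\floor{n\mu}=\Ocal(1)$ and $\E[T^2]\sim\sigma^2n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mean}
\E[T;\Gcal]=\E[T]+\Ocal(\sqrt{n\rho}).
\end{equation}
By Taylor's formula and $\sqrt{n\rho}/x\le n/x^2+\rho$, the expectation in \eqref{eq:key} equals
\[
1-\rho+(1+\alpha)\frac{\E[T;\Gcal]}x+\Ocal\Big(\frac n{x^2}\Big)=1+\Ocal\Big(\rho+\frac1x+\frac n{x^2}\Big).
\]
It remains to bound $\rho^{1-\delta}$. Insert $G(y)\le Cy^{-(\alpha-\delta)}$ into the first inequality of \eqref{eq:rho}. This gives
\begin{equation}\label{eq:last}
\rho^{1-\delta}\le Cn^{1-\alpha/2+\delta'}u^{\alpha_1-\delta'}+Cu^2,
\end{equation}
where $\delta'>0$ tends to $0$ with $\delta$. Choose $\delta$ so small that $\delta'\le\e/2$ and $\delta'+4\delta'/\e\le\alpha/2-1$. If $n^{\delta'}\le u^{-\e/2}$, the first term in \eqref{eq:last} is at most $Cn^{1-\alpha/2}u^{\alpha_1-\e}$. Otherwise $u^2>n^{-4\delta'/\e}\ge n^{1-\alpha/2+\delta'}$, and that term is at most $Cu^2$. This proves \eqref{eq:main2}.\qed

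\subsection{Proof of Proposition \ref{prop:second}}\label{sec:second}

Apply Step 3 with $\gamma=\delta$, where $\delta$ is so small that $(1-2\delta)(\alpha-\delta)(1-\delta)>2$. Then $\rho^{1-\delta}=o(n/x^2)$ by \eqref{eq:rho}. As $\err[x,w]=0$, the error in \eqref{eq:key} is $o(n/x^2)$. On $\Gcal$ we have $|T|/x\le u^\delta\to0$, so uniformly on this event
\[
\Big(1-\frac Tx\Big)^{-(1+\alpha)}=1+(1+\alpha)\frac Tx+\Big(\frac{(1+\alpha)(2+\alpha)}2+o(1)\Big)\frac{T^2}{x^2}.
\]
We integrate the three terms over $\Gcal$. First, $\P(\Gcal)=1-o(n/x^2)$. Second, $\E[T;\Gcal]/x=\E[T]/x+o(n/x^2)$ by \eqref{eq:mean}. Third, $T/\sqrt n$ converges in law to a centred normal variable of variance $\sigma^2$, and its second moment converges to $\sigma^2$. Hence $T^2/n$ is uniformly integrable, and $\E[T^2;\Gcal]\sim\sigma^2n$. Substituting these three estimates into \eqref{eq:key} completes the proof.\qed

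\end{document}
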